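# STATISTICAL COOLING WITHOUT LOOK-AHEAD: A TWO-THIRDS LAW FOR THE NUMBER OF STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aarts and van Laarhoven require successive stationary distributions of the statistical cooling algorithm to be close, and compute each decrement from cost statistics already observed. We determine how many steps this takes if closeness in total variation is to be guaranteed. Consider problems with at most $e^L$ configurations and optimum cost zero, for which the mean cost must be reduced by a factor $e^\Lambda$, with $\Lambda\ge1$ and $L/\Lambda$ large. For deterministic rules that read the partition function and a fixed number of cost moments, with relative error $e^{-p}$, at each temperature visited, the optimal worst-case number of steps is of order $L^{2/3}\Lambda^{1/3}+L/p$. Thus the order $(L\Lambda)^{1/2}$, which is attainable with look-ahead, is out of reach even with exact statistics. The upper bound uses mean costs only. The results concern the number of steps, not the length of the Markov chains.

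## 1. Introduction

Statistical cooling, or simulated annealing, minimizes a cost function on a finite set $\mathscr R$ by generating Markov chains at decreasing values of a control parameter $\beta$. Aarts and van Laarhoven [1] based their cooling schedule on quasi equilibrium: the stationary distributions of two successive chains should be close (their eq. (52)). From this they derived an increment of $1/\beta$ proportional to $1/(\mu+3\sigma)$, where $\mu$ is the mean cost above the optimum and $\sigma$ the standard deviation. They then dropped $\mu$ as an approximation, and bounded the number of steps by a problem-dependent multiple of $\ln|\mathscr R|$. Rules of the same kind, which choose the next temperature from what has been seen so far, are now common in sequential Monte-Carlo methods [2,3].

The closest work on the number of steps is that of Štefankovič, Vempala and Vigoda [4]. Up to logarithmic factors, they showed that a schedule fixed in advance needs $\ln|\mathscr R|$ steps, whereas a schedule fitted to the problem needs only $(\ln|\mathscr R|)^{1/2}$; see also Harrow and Wei [5]. The algorithm of ref. 4 looks ahead: it samples at trial temperatures that may lie far beyond the current one. Lower bounds for estimating partition functions [6,7] also allow arbitrary temperatures, and they count samples.

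In a single cooling run, the step has to be made before the system can be observed at the new temperature. The present paper shows that this restriction has an exponent of its own. With exact statistics, order $(\ln|\mathscr R|)^{2/3}$ steps are necessary and sufficient for a deterministic rule to reduce the mean excess cost by a constant factor while guaranteeing closeness. With statistics of fixed relative precision, the order $\ln|\mathscr R|$ of ref. 1 cannot be improved under that guarantee.

Section 2 gives the formalism and the results. The lower bound for exact statistics is proved in sec. 3, and those for inexact and sampled statistics in sec. 4. Section 5 presents a matching cooling schedule. Conclusions are drawn in sec. 6, and a discretization lemma is proved in the appendix.

## 2. Cooling rules

A *problem* is a finite set $\mathscr R$ with a non-constant real cost function $C$ whose minimum is 0. Thus the optimum value is known, as it is for the examples of ref. 1. We work with $t=1/\beta$ and put

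$$Z(t)=\sum_{i\in\mathscr R}e^{-tC(i)},\qquad q_i(t)=\frac{e^{-tC(i)}}{Z(t)}.$$

Expectations under $q(t)$ are written $\langle\cdot\rangle_t$. The mean and variance of the cost are $\mu(t)=-(\ln Z)'(t)$ and $\sigma^2(t)=-\mu'(t)$. Hence $\mu$ decreases and

$$\int_0^\infty\mu(t)\,dt\le\ln|\mathscr R|. \tag{1}$$

Fix $0<\varepsilon<1$ and $1\le\Lambda\le L$. The *length* of a schedule $0=t_0<t_1<\dots$ is the first index $K$ with $\mu(t_K)\le e^{-\Lambda}\mu(0)$. The closeness condition is

$$\|q(t_k)-q(t_{k+1})\|\le\varepsilon, \tag{2}$$

where $\|\cdot\|$ denotes total variation distance.

A *rule of order $r$ and precision $p$*, with $r\ge2$ and $1\le p\le\infty$, receives at each $t_k$ readings of

$$Z(t_k),\ \langle C\rangle_{t_k},\ \dots,\ \langle C^r\rangle_{t_k}.$$

Each reading is correct to within a factor $\exp(\pm e^{-p})$, and the errors are otherwise arbitrary. The rule determines $t_{k+1}$ from all readings so far and the parameters $L,\Lambda,\varepsilon,p$. Its computing power is unrestricted. For $r=2$ and $p=\infty$ it knows exactly the mean, the variance and the entropy $\ln Z+t\mu$, which are the quantities monitored in ref. 1.

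A rule is *safe* if eq. (2) holds for all $k<K$, for every problem with $\ln|\mathscr R|\le L$ and all admissible readings. Throughout we write $g=\ln(4/(1-\varepsilon))$.

**Theorem 1**

There is a $d_0$, depending only on $\varepsilon$, such that for $L\ge d_0\Lambda$ every safe rule of order $r$ and precision $p$ has worst-case length at least

$$\max\left\{\frac{L^{2/3}\Lambda^{1/3}}{90(r+1)},\ \frac{L-2}{2p+4g}\right\}. \tag{3}$$

**Theorem 2**

There is a safe rule of precision $p$ that uses only the readings of the mean and has length at most

$$\frac c\varepsilon\left(L^{2/3}\Lambda^{1/3}+\frac Lp\ln\frac2\varepsilon\right), \tag{4}$$

where $c$ is an absolute constant.

For fixed $\varepsilon$ and $r$ the two bounds agree up to a constant factor. For comparison we recall the look-ahead bound, which is essentially that of ref. 4. The vector $q(t)$ moves with speed at most $\sigma/2$. Up to the point where $\mu=e^{-\Lambda}\mu(0)$ we have $(\int\sigma)^2\le\int\mu\int\sigma^2/\mu\le L\Lambda$. So every problem has a schedule of length at most $\lceil\sqrt{L\Lambda}/2\varepsilon\rceil$ that satisfies eq. (2).

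Informally, the exponent arises as follows. Readings at spacing $h$ cannot exclude a group of near-optimal configurations whose probability is about $\exp(-1/(h\sigma)^2)$. The next step multiplies the odds of this group by about $e^{h\mu}$. The two effects balance at $h=(\mu\sigma^2)^{-1/3}$.

## 3. Lower bound for exact readings

We construct two problems that give identical readings, one of which freezes during the next step. In this section $d$ is a sufficiently large integer and

$$\omega(x)=\frac{x^d}{d!},\qquad \theta=2d^{-2/3},\qquad b=\lfloor d^{2/3}/4\rfloor,\qquad \kappa=5/b.$$

Note that $b\theta\le\frac12$.

### 3.1. Exponential sums with prescribed zeros

We use Descartes' rule: a non-zero sum $\sum a_ie^{-zx_i}$, with real coefficients and increasing $x_i$, has no more real zeros, counted with multiplicity, than the sequence $(a_i)$ has sign changes. Comparison arguments based on this rule are classical [8,9]. The geometric grid below is suggested by Stieltjes' example of an indeterminate moment problem, the log-normal distribution [10]. Repeated values in a list of zeros denote multiplicity.

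**Lemma 1**

Let $1\le n\le b$ and $s_j\le1-j\theta$ for $j=1,\dots,n$. Put $x_i=d(1+i\theta)\in[d,2d]$ for $0\le i<n$. Then there is a function $F(z)=1-\sum_ic_ie^{-zx_i}$ with zeros $s_1,\dots,s_n$ and

$$\sum_i\frac{|c_i|}{\omega(x_i)}\le\tfrac12\exp(-d^{1/3}). \tag{5}$$

**Proof**

The conditions on the $c_i$ form a square linear system, which is non-singular by Descartes' rule. By the same rule $F$ has no further real zeros, and $(-1)^ic_i>0$.

We first show that raising one zero from $s$ to $\tilde s$ increases every $|c_i|$. Let $\tilde F$ be the new function and $P$ the monic polynomial with the other $n-1$ zeros. The sum

$$F-\tilde F=\sum_i(\tilde c_i-c_i)e^{-zx_i}$$

is non-zero and has these $n-1$ zeros. Hence its coefficients alternate strictly in sign, and $(F-\tilde F)/P$ has no real zero. At $\tilde s$ this quotient equals $F/P$, which is positive on $(s,\infty)$. Letting $z\to\infty$ gives $\tilde c_0>c_0$. So $(-1)^i(\tilde c_i-c_i)>0$ for all $i$, as claimed.

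We may therefore take $s_j=1-j\theta$. With $y_i=e^{\theta x_i}$, the conditions read $\sum_i(c_ie^{-x_i}y_i)\,y_i^{j-1}=1$ for $j=1,\dots,n$. Put $\gamma=\theta^2d$. Lagrange's formula gives

$$|c_i|e^{-x_i}y_i=\prod_{l\ne i}\left|\frac{1-y_l}{y_i-y_l}\right|\le\prod_{l\ne i}\frac1{|e^{\gamma(i-l)}-1|}\le e^{-\gamma i^2/2}\prod_{v\ge1}(1-e^{-\gamma v})^{-2}.$$

The logarithm of the last product is $2\sum_{k\ge1}1/(k(e^{k\gamma}-1))\le\pi^2/3\gamma$. Moreover $y_i\ge e^{\theta d}$. From $d!\le e\sqrt d\,(d/e)^d$ and $\ln(1+x)\ge x-x^2/2$ for $x\ge0$ we get

$$\omega(x_i)e^{-x_i}\ge\frac{e^{-\gamma i^2/2}}{e\sqrt d}.$$

Consequently

$$\frac{|c_i|}{\omega(x_i)}\le e\sqrt d\,\exp\left(-\theta d+\frac{\pi^2}{3\theta^2d}\right)=e\sqrt d\,\exp\left(-\Big(2-\frac{\pi^2}{12}\Big)d^{1/3}\right).$$

Since $\pi^2<12$ and $n\le d$, eq. (5) follows for large $d$. ∎

**Lemma 2**

Let $0<s_j\le e^{-j\kappa}$ for $j=1,\dots,n$, with $n$ arbitrary. Then there is a finite sum $F(z)=1+\sum_\nu a_\nu e^{-z\xi_\nu}$ that vanishes at $s_1,\dots,s_n$ and satisfies

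$$d\le\xi_\nu\le3de^{n\kappa},\qquad\sum_\nu\frac{|a_\nu|}{\omega(\xi_\nu)}\le\exp(-d^{1/3}). \tag{6}$$

**Proof**

Divide the indices into blocks $lb+1,\dots,(l+1)b$ for $l=0,1,\dots$, the last block possibly being shorter. For $1\le j\le b$ we have

$$e^{5l}s_{lb+j}\le e^{-5j/b}\le1-\frac j{2b}\le1-j\theta.$$

Let $F_l$ be the function of lemma 1 for these rescaled zeros, and expand $F(z)=\prod_lF_l(e^{5l}z)$. The bounds on $\xi_\nu$ follow because $5l\le n\kappa$ for every block.

By eq. (5), the absolute values of the coefficients of each $F_l$ sum to at most $1+\omega(2d)\le e^{2d}$. Classify the terms of the expansion by the last block $l$ that supplies a non-constant factor. The terms with $l=0$ are covered by eq. (5). For $l\ge1$ the absolute values of the coefficients sum to at most $e^{2d(l+1)}$, while $\omega(\xi_\nu)\ge\omega(de^{5l})\ge e^{5ld}$. These terms contribute at most $e^{-ld}$ to the sum in eq. (6). Summation over $l$ completes the proof. ∎

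### 3.2. The reference problem

The next lemma, proved in the appendix, replaces a density of costs by a finite problem without changing the readings.

**Lemma 3**

There is an absolute constant $c_0$ with the following property. Let $H,T\ge1$. Let $\mathscr F$ be the space spanned by functions $x^ie^{-u_jx}$, $0\le i\le r_j$, where the $u_j\in[0,T]$ include 0, and let $D\ge2$ be its dimension. Let $w\ge c_0^DT$ be a density on $[0,H]$ with integer mass $N$. Then there are $x_1,\dots,x_N\in[0,H]$ with $\sum_lf(x_l)=\int fw$ for all $f\in\mathscr F$.

Put $d=\lfloor L/3\Lambda\rfloor$ and $B=e^{d\Lambda}$, and define

$$w(x)=B+B'\omega(x)e^{-x}\quad(0\le x\le4d),\qquad Z_w(t)=1+\int_0^{4d}e^{-tx}w(x)\,dx. \tag{7}$$

Here $B'\in[B^2,2B^2]$ is chosen so that the mass $N$ of $w$ is an integer. The term 1 represents one configuration of cost 0. Note that $N+1\le B^3\le e^L$.

For large $d$, lemma 3 applies with $T=e^{\Lambda/2}$ and $D\le\Lambda d^{2/3}$ to every density on $[0,4d]$ that has mass $N$ and is at least $B$. It yields a problem with costs $0,x_1,\dots,x_N$.

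For $s=1+t\in[1,e^{\Lambda/2}]$ and $i=0,1,2$ we have

$$(-1)^iZ_w^{(i)}(t)=B'\,\frac{(d+i)!}{d!}\,s^{-d-1-i}\,\big(1+O(e^{-d/3})\big). \tag{8}$$

Indeed, the main term is the complete gamma integral and is at least $Be^{(d-3)/2}$. Truncation at $4d$ removes a fraction at most $2^{d+3}e^{-2d}$ of it. The other terms of eq. (7) contribute at most $1+B(4d)^3$. On this range, the mean and variance defined by $Z_w$ therefore satisfy

$$\mu_w(t)\ge\frac ds,\qquad\sigma_w^2(t)\le\frac2d\,\mu_w^2(t),\qquad\mu_w(t)>e^{-\Lambda}\mu_w(0). \tag{9}$$

### 3.3. Proof of the first bound of theorem 1

Exact readings are admissible for every $p$. Let $K_0=\lfloor\Lambda/(2(r+1)\kappa)\rfloor$. It suffices to find a problem with $K>K_0$, since then, for large $d$,

$$K>\frac{\Lambda b}{10(r+1)}\ge\frac{L^{2/3}\Lambda^{1/3}}{90(r+1)}.$$

As $K\ge1$, we may assume $K_0\ge1$. Give the rule the readings defined by $Z_w$. By lemma 3, those at $t_0,\dots,t_k$ are the exact readings of an actual problem whenever $k\le K_0$. We claim that

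$$1+t_k\le e^{k(r+1)\kappa}\qquad(0\le k\le K_0). \tag{10}$$

By the last inequality of eq. (9), the claim gives a problem with $K>K_0$.

Suppose that eq. (10) first fails at index $k+1\le K_0$. Put $n=(k+1)(r+1)$, $S=e^{n\kappa}\le e^{\Lambda/2}$ and $t^*=S-1$, so that $t_{k+1}>t^*$. List the numbers $(1+t_j)/S$ for $j=k,k-1,\dots,0$, each $r+1$ times. This list satisfies the hypothesis of lemma 2. With the resulting $F$, and with $G=\frac12\exp(d^{1/3})$, define

$$\tilde\omega=\omega+G\,\mathbf 1_{[0,1]}+G\sum_\nu a_\nu\mathbf 1_{[\xi_\nu,\,\xi_\nu+1]},\qquad\tilde w(x)=B+B'S^{-d}\,\tilde\omega(Sx)\,e^{-x}.$$

Since $\omega$ increases, eq. (6) shows that the last term of $\tilde\omega$ is at most $\omega/2$ in absolute value. Hence $\tilde w\ge B$. The modification lies within $[0,4d]$, because $\xi_\nu+1\le4dS$. Integration gives

$$Z_{\tilde w}(t)-Z_w(t)=B'S^{-d-1}G\,\frac{1-e^{-z}}z\,F(z),\qquad z=\frac{1+t}S. \tag{11}$$

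So the two functions and their first $r$ derivatives agree at $t_0,\dots,t_k$. In particular $\tilde w$ has mass $N$.

Now consider the weights at $t^*$. The term $G\mathbf 1_{[0,1]}$ contributes weight $B'S^{-d-1}G(1-e^{-1})$, at costs not exceeding $1/S$. The remainder of $\tilde w$ lies between 0 and $\frac32w$. By eq. (8), its first moment is at most $2dB'S^{-d-2}$. Therefore

$$\mu_{\tilde w}(t^*)\le\frac1S+\frac{2d}{SG(1-e^{-1})}\le\frac2S. \tag{12}$$

Apply lemma 3 to $\tilde w$, matching all readings at $t_0,\dots,t_k$ as well as $Z$ and $Z'$ at $t^*$. On the resulting problem the rule visits $t_0,\dots,t_k$ and then steps to $t_{k+1}$, and $k<K$ by eq. (9).

Consider the event $C\le d/2S$. At $t_k$ its probability is at most $8/d$, by eq. (9) and Chebyshev's inequality. At $t_{k+1}$ its probability is at least $1-4/d$, by eq. (12), the monotonicity of the mean and Markov's inequality. Thus

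$$\|q(t_k)-q(t_{k+1})\|\ge1-12/d>\varepsilon,$$

which contradicts safety. ∎

The final decrement of ref. 1 (their eq. (63)) reads $t_{k+1}=t_k+\ln(1+\delta)/3\sigma(t_k)$. On the reference readings its first step is of order $d^{-1/2}$, whereas eq. (10) allows only $O(d^{-2/3})$. Hence no fixed $\delta$ makes that rule safe for all problem sizes.

## 4. Lower bounds for inexact readings

Here two cost levels suffice, as in the lower bound for fixed schedules in ref. 4. Take $N_1=\lfloor e^L/2\rfloor$ configurations of cost 1 and $N_0$ of cost 0, where $1\le N_0\le N_1$. Note that $\ln N_1\ge L-2$. The odds of cost 0 are $\rho(t)=e^tN_0/N_1$, and

$$Z(t)=N_1e^{-t}(1+\rho(t)),\qquad\langle C^i\rangle_t=\frac1{1+\rho(t)}.$$

As long as $\rho\le e^{-g}$, the schedule has not ended. A step from $\rho\le e^{-g}$ to $\rho\ge e^g/2$ violates eq. (2), since it covers a distance of at least $1-3e^{-g}>\varepsilon$.

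### 4.1. Proof of the second bound of theorem 1

Let $p<\infty$. Report $Z=N_1e^{-t}$ and all moments equal to 1. These readings are admissible while $\rho\le e^{-p}$.

Suppose that $t_k\le\ln N_1-p-g$, and choose $N_0=\lfloor N_1e^{-t_k-p-g}\rfloor$. Then $\frac12e^{-p-g}\le\rho(t_k)\le e^{-p-g}$, so safety forces $t_{k+1}-t_k<p+2g$. On the problem with $N_0=1$ we therefore have $K(p+2g)\ge\ln N_1-p-g$. Since $K\ge1$, it follows that $2K(p+2g)\ge L-2$. ∎

### 4.2. Sampled statistics

In an implementation the statistics come from samples. The following bound allows any use of the sampled costs, and it allows randomized rules.

**Theorem 3**

Let a possibly randomized rule observe only the costs of $M$ independent samples from $q(t_k)$ at each $t_k$. Suppose that on every problem with $\ln|\mathscr R|\le L$, with probability at least $\frac12$, its schedule satisfies eq. (2) and has length at most $K$. Then

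$$K\ge\frac L{5(\ln(4ML)+2g+1)}.$$

**Proof**

We may assume $K\le L$. Put $\Gamma=\ln(4ML)+g$. Let $t_1,\dots,t_K$ be the random points chosen when every sample has cost 1.

Consider a two-level problem with $T=\ln(N_1/N_0)>\Gamma$, and run the rule with the same random choices. Except with probability $MKe^{-\Gamma}\le\frac14$, all samples drawn below $T-\Gamma$ before step $K$ have cost 1. A successful run must reach $T-\Gamma$, and its first point from there on cannot exceed $T+g$. Hence the window $[T-\Gamma,T+g]$ contains one of $t_1,\dots,t_K$ with probability at least $\frac14$.

Taking suitable powers of 2 for $N_0$ gives at least $(L-2-\Gamma)/(\Gamma+g+1)$ disjoint windows. Their number is at most $4K$, so $5K\ge4K+1\ge L/(\Gamma+g+1)$. ∎

## 5. A matching cooling schedule

In this section $A=240/\varepsilon$ and $\zeta=e^{-p}$. Every reading is within a factor 2 of the true value.

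### 5.1. Certification of a step

Call a problem *compatible* if the readings of the mean obtained so far are admissible for it. Call a step *certified* if it satisfies eq. (2) for every compatible problem. A rule that makes only certified steps is safe.

For a positive random variable $U$ we have $\frac12E|U/EU-1|\le E|U-1|$. Hence, for any problem and any real $a$,

$$\|q(t)-q(t+h)\|\le\big\langle|e^{-h(C-a)}-1|\big\rangle_t. \tag{13}$$

With $a=0$ the right-hand side is at most $h\mu(t)$. The next lemma shows that $m$ earlier readings can certify a step with $h\mu$ as large as $m$.

**Lemma 4**

Let $t=t_k$, let $h>0$, let $m\ge1$ be odd, and suppose that $\Delta=A(m+1)h\le t$. The step from $t$ to $t+h$ is certified if the following hold, where $\mu$ is the mean of the true problem:

(i) each of the last $m$ steps has length in $[h/2,h]$;

(ii) $h\mu(t-\Delta)\le m$;

(iii) $h(\mu(t-\Delta)-\mu(t+\Delta))\le1/A$;

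(iv) $p\ge2(m+1)\ln A$.

**Proof**

Take a compatible problem, with cost $\tilde C$ and mean $\tilde\mu$. Draw $C$ and $\tilde C$ independently from the two stationary distributions at $t$, and put

$$X=h(C-\mu(t)),\qquad Y=h(\tilde C-\mu(t)).$$

The derivative of $\ln Ee^{\lambda X}$ is $h(\mu(t-\lambda h)-\mu(t))$. By (iii), $\ln Ee^{\lambda X}\le|\lambda|/A$ for $|\lambda|\le A(m+1)$, so

$$Ee^{A(m+1)|X|}\le2e^{m+1}. \tag{14}$$

We transfer this concentration to $Y$ by means of the function

$$W(\lambda)=E\big[(Y-X)e^{\lambda(X+Y)}\big]=Ee^{\lambda X}\,Ee^{\lambda Y}\;h\big(\tilde\mu(t-\lambda h)-\mu(t-\lambda h)\big).$$

Let $\lambda_j=(t-t_{k-j})/h$ for $0\le j\le m$. By (i), $0\le\lambda_j\le j$ and $|\lambda_i-\lambda_j|\ge|i-j|/2$. Compatibility, (ii) and (iv) give

$$h|\tilde\mu(t_{k-j})-\mu(t_{k-j})|\le3\zeta m\le1/A.$$

By convexity, $\ln Ee^{\lambda_jY}\le\lambda_jh(\tilde\mu(t_{k-j})-\mu(t))\le2m/A$. Thus $|W(\lambda_j)|\le3\zeta me^{3m/A}\le6^m\zeta$. For the divided difference of $W$ we obtain, using (iv),

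$$m!\,\big|W[\lambda_0,\dots,\lambda_m]\big|\le\sum_j\binom mj2^m\,6^m\zeta=24^m\zeta\le A^{-m-1}. \tag{15}$$

The left-hand side equals $|E\Phi|$, where $\Phi=(Y-X)\psi(X+Y)$ and $\psi(z)$ is $m!$ times the divided difference of $\lambda\mapsto e^{\lambda z}$. By the Hermite–Genocchi formula,

$$\psi(z)=z^m\,E\exp\Big(z\sum_j\alpha_j\lambda_j\Big),$$

with $(\alpha_0,\dots,\alpha_m)$ uniform on the simplex. This expression equals $z^m$ if all $\lambda_j$ are 0, and $(e^z-1)^m$ if $\lambda_j=j$. By monotonicity in the $\lambda_j$,

$$(1-e^{-|z|})^m\le|\psi(z)|\le(e^{|z|}-1)^m. \tag{16}$$

Since $m$ is odd, $\Phi$ has the sign of $Y^2-X^2$. It is therefore negative only if $|Y|<|X|$, and in that case

$$|\Phi|\le(e^{2|X|}-1)^{m+1}\le(2/A)^{m+1}e^{A(m+1)|X|}.$$

By eqs (14) and (15), the positive part of $\Phi$ has expectation at most $3(2e/A)^{m+1}$.

Put $u=\varepsilon/4=60/A$. By eq. (14), $|X|\le u/2$ with probability at least $\frac12$. If this occurs and $|Y|\ge u$, then eq. (16) gives $\Phi\ge\frac12|Y|(u/4)^m$. By independence,

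$$E\big[|Y|;\,|Y|\ge u\big]\le\frac{24e}A\Big(\frac{8e}{60}\Big)^m\le\frac{66}A\,e^{-m}.$$

Finally, $Y\ge-m$ by (ii), so $|e^{-Y}-1|\le e^m|Y|$. Hence

$$E|e^{-Y}-1|\le e^u-1+66/A<\varepsilon,$$

and eq. (13), applied to the compatible problem, completes the proof. ∎

### 5.2. The rule

The rule works in rounds. Within a round the steps grow linearly, and each new round starts again with a small step. In pseudo PASCAL, with `mean` denoting the latest reading:

```
PROCEDURE CERTIFIED COOLING
begin
  t := 0; READ(t, mean);
  repeat                                   {one round}
    v := mean; n := 0;
    while (mean >= v/8) and CERTIFIED(t, (n+1)/(A*A*v)) do
    begin
      n := n + 1;
      t := t + n/(A*A*v);
      READ(t, mean)
    end
  until false                              {steps are counted up to K}
end.
```

The rule is safe by construction. During a round every compatible problem has mean at most $2v$. By eq. (13), the step is thus certified whenever $n+1\le120A$. In particular every round makes at least one step.

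### 5.3. Proof of theorem 2

Consider the rounds within any finite initial part of the first $K$ steps. A round that starts at $\tau$ and makes $n$ steps covers a distance $\ell=n(n+1)/(2A^2v)$. During its first $n-1$ steps we have $\mu\ge v/16$. Equation (1) therefore gives

$$\sum_{\text{rounds}}n(n-1)\le32A^2L. \tag{17}$$

Put

$$n^*=A\max\Big\{1,\ \min\big\{(L/\Lambda)^{1/3},\ p/\ln A\big\}\Big\}.$$

We distinguish three kinds of round.

*(a) Rounds with $n>n^*$.* By eq. (17) their total number of steps is at most

$$\frac{64A^2L}{n^*}\le64A\Big(L^{2/3}\Lambda^{1/3}+\frac Lp\ln A\Big).$$

*(b) Rounds with $n\le n^*$ that come last or end with a reading below $v/8$.* Such a reading means that the true mean has at least halved during the round. So there are at most $3\Lambda$ of these rounds, with at most $3\Lambda n^*\le3AL^{2/3}\Lambda^{1/3}$ steps.

*(c) Rounds with $n\le n^*$ that end because a step is not certified.* Here $n\ge4A$ by subsec. 5.2, and hence $n\le Ap/\ln A$. The refused step is $h=(n+1)/(A^2v)$, at $t=\tau+\ell$, and $\ell=nh/2$.

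Let $m+1$ be the largest even integer not exceeding $n/2A$. Then $m\ge n/8A$ and $\Delta\le\ell$. Conditions (i) and (iv) of lemma 4 hold. So does (ii), because $h\mu(\tau)\le2(n+1)/A^2\le m$. Consequently (iii) fails, and

$$\mu(\tau)-\mu(\tau+2\ell)>\frac1{Ah}=\frac{Av}{n+1}. \tag{18}$$

Group these rounds according to the powers of two $N$ and $V$ with $N\le n<2N$ and $V/2<v\le V$. Within a group, $\ell_0\le\ell\le8\ell_0$, where $\ell_0=N^2/(2A^2V)$, and the starting points are at least $\ell_0$ apart. The intervals $[\tau,\tau+2\ell]$ can thus be divided into 16 classes of non-overlapping intervals.

By eq. (18), the mean falls by at least $AV/4N$ on each interval. Within one class it can fall by at most $2V$ altogether. A group therefore has at most $128N/A$ rounds and $256N^2/A$ steps.

Since $\frac12e^{-\Lambda}\mu(0)\le v\le2\mu(0)$, there are $O(\Lambda)$ values of $V$. Summing over these and over $N\le n^*$ gives

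$$O(\Lambda n^{*2}/A)=O(AL^{2/3}\Lambda^{1/3})$$

steps. The three estimates do not depend on the initial part considered. Hence $K$ is finite and satisfies eq. (4). ∎

## 6. Summary and conclusions

We have determined how many steps are needed to guarantee that successive stationary distributions are close, when decrements must be based on past statistics. For a known optimum value, fixed $\varepsilon$ and $r$, and large $L/\Lambda$, the conclusions are as follows.

(i) With readings of fixed relative precision, the order $\ln|\mathscr R|$ is optimal among deterministic rules.

(ii) Greater precision reduces the number of steps in proportion to $1/p$, until $p$ is of order $(L/\Lambda)^{1/3}$.

(iii) Beyond that point the optimal order is $L^{2/3}\Lambda^{1/3}$. It is attained with the mean alone, and exact knowledge of the variance and the entropy does not improve it.

(iv) With a number of independent cost samples per step that is polynomial in $L$, even randomized rules need at least order $L/\ln L$ steps.

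The rule of sec. 5 shows that the lower bounds of theorem 1 are sharp. We have not bounded the cost of its certification test, or the chain length needed to obtain its readings. The first bound of theorem 1 uses real-valued costs and deterministic rules; whether randomization helps when the readings are exact remains open.

## Appendix

We prove lemma 3 from two published results.

*Turán–Nazarov inequality* [11]. There is an absolute constant $c$ such that, if $f$ is a linear combination of $D$ exponentials $e^{\lambda_jx}$ and $J$ is a subset of positive measure of an interval $I$, then

$$\sup_I|f|\le e^{|I|\max_j|\mathrm{Re}\,\lambda_j|}\,\big(c|I|/|J|\big)^{D-1}\sup_J|f|.$$

By letting exponents coalesce, the inequality extends to the space $\mathscr F$.

*Kane's theorem* (ref. 12, theorem 4). Let $\pi$ be a probability measure on a path-connected space. Let $\mathscr V$ be a space of bounded continuous functions with $\pi$-mean zero, of finite dimension $D'\ge1$, and put $Q=\sup_{f\in\mathscr V\setminus\{0\}}\sup f/|\inf f|$. For every integer $N>(D'-1)(Q+1)$ there are $N$ points, not necessarily distinct, over which every $f\in\mathscr V$ sums to zero.

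**Proof of lemma 3**

Let $f\in\mathscr F$ be non-negative on $[0,H]$. Choose an interval $I\subset[0,H]$ of length $1/T$ that contains a point where $f$ is maximal. On at least half of $I$ we have $f\le2T\int_If$. The Turán–Nazarov inequality then gives, with an absolute constant $c_1$ and with $d\pi=w\,dx/N$,

$$\sup f\le c_1^DT\int_0^Hf\,dx\le N\Big(\frac{c_1}{c_0}\Big)^D\int f\,d\pi. \tag{A1}$$

Take $c_0=2c_1$, and let $\mathscr V$ consist of the functions in $\mathscr F$ with $\pi$-mean zero. Since $\mathscr F$ contains the constants, $D'=D-1$. Applying eq. (A1) to $f-\inf f$ for $f\in\mathscr V$ yields $Q+1\le2^{-D}N$. Hence $N>(D'-1)(Q+1)$, and Kane's theorem provides the required points. ∎
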